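# Lot-Sizing with Stock Upper Bounds, Stock Fixed Costs, Overloads and Backlogging: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Wolsey's theorem on the shortest path formulation of $n$-period uncapacitated lot-sizing with stock upper bounds, stock fixed costs, overloads and backlogging. One monotone rounding of cumulative production replaces the reduction to time windows and the structural results on optimal schedules. The formulation describes the convex hull of the solutions having no superfluous stock, backlog or overload. It solves the problem, in $O(n^2)$ operations, if in each period the overload cost and the sum of the storage and backlog costs are nonnegative. These two qualifications are implicit in the original theorem and cannot be dropped. With $O(n)$ more variables and constraints we obtain the convex hull of all solutions.

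**Keywords:** lot-sizing, stock upper bounds, extended formulation, convex hull, rounding

**Mathematics Subject Classification:** 90C11, 90C27, 90B05.

## 1 Introduction

Wolsey [11, Theorem 2] showed that a unit flow formulation of size $O(n^2)$ is tight for uncapacitated lot-sizing with stock upper bounds, stock fixed costs, overloads and backlogging. His proof first converts the demands and bounds into orders with production time windows, as in [10]. It then uses two results of Brahimi [4]: some optimal schedule produces the orders in sequence, and no order need be split. Their extension to the richer model rests on an exchange argument left to the reader. A case analysis for the stock set-up variables and total unimodularity complete the proof.

Here we round cumulative production to neighbouring breakpoints, using the same random threshold in all periods. The rounding is monotone, so it needs no new set-up. It is unbiased, so it writes the given solution as an average of paths. No exchange argument or property of optimal schedules is needed, and the only outside fact used is that an acyclic flow decomposes into paths. The result for time windows becomes a consequence instead of a step in the proof. The argument also applies when cumulative demand plus the stock bound is not monotone in time, as it must be for data arising from time windows.

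Bounded stocks go back to Love [6]. Stock fixed costs are treated by Van Vyve and Ortega [9], and Atamtürk and Küçükyavuz [2] give an $O(n^2)$ algorithm for bounds and fixed costs together. Restricting cumulative production to finitely many levels is an old idea, usually justified by examining extreme points. Recent versions for other lot-sizing models are due to Mehiri, Absi and Suzanne [7] and to Papadopoulos [8], whose "anchors" are essentially our breakpoints. Proving integrality by dependent rounding is the method of Bertsimas, Teo and Vohra [3], who apply it to basic uncapacitated lot-sizing. Hu [5] uses a common random shift, preserving order and expected costs, in a stochastic inventory model. The formulation is Wolsey's. Our contribution is the proof, together with Theorem 4.

Section 2 describes the two problems and the solutions to which the theorem refers. Section 3 contains the formulation and the proof. Section 4, which is not needed for that proof, gives the convex hull of all solutions.

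## 2 The Problems and Preliminaries

### 2.1 The Mixed Integer Program

Period $t\in\{1,\dots,n\}$ has demand $d_t\ge0$ and stock bound $\bar S_t\ge0$. Its variables are production $x_t$, stock $s_t$, backlog $r_t$, overload $\delta_t$, and set-up variables $y_t$ for production and $\sigma_t$ for stock. Put
$$\Delta_t=d_1+\dots+d_t,\qquad \Gamma_t=\Delta_t+\bar S_t,$$
and fix $M\ge\Delta_n$. Problem LS-U-SUB\* is to minimize $px+hs+cr+g\delta+fy+q\sigma$ over the set $X$ defined by
$$
\begin{aligned}
&s_{t-1}-r_{t-1}+x_t=d_t+s_t-r_t\quad\forall t, &&(1)\\
&s_t\le \bar S_t+\delta_t,\quad x_t\le My_t,\quad s_t\le M\sigma_t\quad\forall t, &&(2)\\
&s_0=r_0=s_n=r_n=0,\quad x,s,r,\delta\ge0,\quad y,\sigma\in\{0,1\}^n. &&(3)
\end{aligned}
$$

In the time window problem LS-U-TWP\*, order $k\in\{1,\dots,K\}$ has size $D^k>0$ and window $[b^k,e^k]\subseteq[1,n]$, with $b^k$ and $e^k$ nondecreasing in $k$. A schedule distributes the production of each order over the $n$ periods in any way. At the end of period $t$:

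- $s_t$ is the amount already produced for orders with $t<e^k$;
- $r_t$ is the amount not yet produced for orders with $t\ge e^k$;
- $\delta_t$ is the amount already produced for orders with $t<b^k$.

Set-ups and costs are as above. The associated instance of LS-U-SUB\* has $\Delta_t=\sum_{k:e^k\le t}D^k$ and $\Gamma_t=\sum_{k:b^k\le t}D^k$.

### 2.2 Lean Solutions and Breakpoints

Let $P_t=x_1+\dots+x_t$, so that (1) reads $s_t-r_t=P_t-\Delta_t$. Call a solution *lean* if $s,r,\delta$ are as small as $x$ permits:
$$s_t=(P_t-\Delta_t)^+,\qquad r_t=(\Delta_t-P_t)^+,\qquad \delta_t=(P_t-\Gamma_t)^+ .\tag{4}$$
Let $X^0$ be the set of lean solutions. As $M\ge\Delta_n$, a lean solution is the same thing as a sequence $P$ and binary vectors $y,\sigma$ with
$$0=P_0\le\dots\le P_n=\Delta_n,\qquad y_t=0\Rightarrow P_t=P_{t-1},\qquad \sigma_t=0\Rightarrow P_t\le\Delta_t.\tag{5}$$
Any solution can be made lean by lowering $s_t$ and $r_t$ by equal amounts and lowering $\delta_t$. This does not increase its cost if
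$$g_t\ge0\quad\text{and}\quad h_t+c_t\ge0\qquad\forall t.\tag{6}$$

The theorem in [11] mentions neither (4) nor (6), but has to be read with them. Indeed $X$ is unbounded in $\delta$, whereas the flow formulation is bounded. As for the costs, take two unit orders with windows $[1,1]$ and $[1,2]$. Producing them in reverse sequence gives $s_1=r_1=1$, while every lean solution has $s_1+r_1\le1$. So if $h_1=c_1=-1$ and all other costs are zero, no lean solution is optimal for either problem.

Finally, fix *breakpoints* $0=a_0<\dots<a_K=\Delta_n$ that include every $\Delta_t$ and every $\Gamma_t\le\Delta_n$, and put $D^k=a_k-a_{k-1}$. The shortest such list has $K\le2n-1$. For a time window instance we take $a_k=D^1+\dots+D^k$. Since the windows are sorted, this list includes all $\Delta_t$ and $\Gamma_t$, and
$$t<e^k\iff a_k>\Delta_t,\qquad t<b^k\iff a_k>\Gamma_t.\tag{7}$$

## 3 The Shortest Path Formulation and Its Tightness

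The digraph has nodes $(k,t,1)$ for $1\le k\le K$, $1\le t\le n$, and $(k,t,2)$ for $0\le k\le K$, $0\le t\le n$. Its arcs, named by their flow variables, are
$$
\begin{aligned}
z_{kt}&:(k-1,t-1,2)\to(k,t,1), & u_{kt}&:(k-1,t,1)\to(k,t,1),\\
w_{kt}&:(k,t,1)\to(k,t,2), & v_{kt}&:(k,t-1,2)\to(k,t,2),
\end{aligned}
$$
whenever both ends exist. Variables of absent arcs are zero. The digraph is acyclic, and by a *path* we mean a directed path from $(0,0,2)$ to $(K,n,2)$.

Let $Q$ be the polytope in which $(z,u,v,w)\ge0$ is a unit flow from $(0,0,2)$ to $(K,n,2)$ and, for all $t$, with $k$ ranging over $1,\dots,K$,
$$
\begin{aligned}
x_t&=\sum_k D^k(z_{kt}+u_{kt}), &&(8)\\
s_t&=\sum_{k:a_k>\Delta_t}\ \sum_{\tau\le t}D^k(z_{k\tau}+u_{k\tau}), &&(9)\\
r_t&=\sum_{k:a_k\le\Delta_t}\ \sum_{\tau>t}D^k(z_{k\tau}+u_{k\tau}), &&(10)\\
\delta_t&=\sum_{k:a_k>\Gamma_t}\ \sum_{\tau\le t}D^k(z_{k\tau}+u_{k\tau}), &&(11)\\
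1&\ge y_t\ge\sum_k z_{kt},\qquad 1\ge\sigma_t\ge\sum_{k:a_k>\Delta_t}(v_{kt}+w_{kt}). &&(12)
\end{aligned}
$$
By (7), this is formulation (8)–(17) of [11]. The extra arcs $v_{0t}$ merely express its source constraint $\sum_t z_{1t}=1$.

Let $G$ be the finite set of lean solutions in which every $P_t$ is a breakpoint.

**Lemma 1** *Every lean solution is a convex combination of points of $G$.*

**Proof.** Let the solution be given by $P,y,\sigma$. Draw one number $\lambda$ uniformly from $[0,1]$. Define a map $\rho$ on $[0,\Delta_n]$ that fixes the breakpoints and, for $a_{k-1}<\alpha<a_k$, has
$$\rho(\alpha)=\begin{cases}a_k&\text{if }\alpha>a_{k-1}+\lambda D^k,\\ a_{k-1}&\text{otherwise.}\end{cases}$$
The map $\rho$ is nondecreasing and fixes $0$ and every $\Delta_t$. Hence (5) still holds, with the same $y$ and $\sigma$, when each $P_t$ is replaced by $\rho(P_t)$. This gives a random point of $G$.

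Since $\alpha$ is rounded up with probability $(\alpha-a_{k-1})/D^k$, we have $\mathbb E\,\varphi(\rho(\alpha))=\varphi(\alpha)$ for every function $\varphi$ that is affine on each interval $[a_{k-1},a_k]$. The identity and the three functions in (4) are of this kind. So the mean of the random point is the given solution. □

**Theorem 2** *i) $\operatorname{proj}_{x,s,r,\delta,y,\sigma}Q=\operatorname{conv}(X^0)$.*

*ii) If (6) holds, every optimal extreme point of the linear program*
$$\min\{px+hs+cr+g\delta+fy+q\sigma:(x,s,r,\delta,y,\sigma,z,u,v,w)\in Q\}$$
*gives an optimal solution of LS-U-SUB\* and, for a time window instance, of LS-U-TWP\*.*

**Proof.** i) A path visits exactly one node $(\ell_t,t,2)$ for each $t$, and this identifies the paths with the integer sequences $0=\ell_0\le\dots\le\ell_n=K$. The flow along such a path has
$$z_{kt}+u_{kt}=\mathbf 1(\ell_{t-1}<k\le\ell_t),\qquad \sum_kz_{kt}=\mathbf 1(\ell_{t-1}<\ell_t),\qquad v_{kt}+w_{kt}=\mathbf 1(k=\ell_t).$$
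Put $P_t=a_{\ell_t}$. The sums (8)–(11) telescope to $x_t=P_t-P_{t-1}$ and (4). For binary $y,\sigma$, the inequalities (12) are the two implications in (5). Thus the set $Q_I$ of points of $Q$ with a path flow and binary $y,\sigma$ projects exactly onto $G$.

Now take any point of $Q$. A unit flow in an acyclic digraph is a convex combination of source–sink paths [1, Section 3.5], so its flow is the mean of a random path. On that path define $x,s,r,\delta$ by (8)–(11), and give the set-up variables their binary lower bounds from (12). The means of these bounds are at most the given values $y_t,\sigma_t\le1$. Changing each zero to one with a suitable probability makes the means equal to $y_t,\sigma_t$. Hence $Q=\operatorname{conv}(Q_I)$. Its projection is $\operatorname{conv}(G)$, which equals $\operatorname{conv}(X^0)$ by Lemma 1.

ii) An optimal extreme point lies in $Q_I$. By i) its projection is optimal over $X^0$, and by (6) it is optimal over $X$.

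For a time window instance, (7)–(12) show that this point is also a schedule of the same cost, with order $k$ produced in the period in which $z_{kt}+u_{kt}=1$. No schedule is cheaper, because every schedule satisfies
$$s_t-r_t=P_t-\Delta_t,\qquad s_t-\delta_t\le\sum_{k:b^k\le t<e^k}D^k=\bar S_t,\qquad s_n=r_n=0,$$
and so gives a point of $X$. □

Forbidding overload or backlog in some periods means setting $\delta_t=0$ or $r_t=0$ there. These equations define a face of $\operatorname{conv}(X^0)$, so the theorem covers those variants too.

**Theorem 3** *If (6) holds, LS-U-SUB\* can be solved in $O(n^2)$ arithmetic operations and comparisons.*

**Proof.** Sort the shortest list of breakpoints. Fix at one every set-up variable with negative cost. Give arc $u_{kt}$ length $p_tD^k$, arc $z_{kt}$ length $p_tD^k+f_t^+$, and arcs $v_{kt}$ and $w_{kt}$ length
$$h_t(a_k-\Delta_t)^++c_t(\Delta_t-a_k)^++g_t(a_k-\Gamma_t)^++q_t^+\,\mathbf 1(a_k>\Delta_t).$$
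Up to a constant, the length of a path is the least cost of a point of $Q_I$ using it. By Theorem 2 it suffices to find a shortest path, and the digraph is acyclic with $O(n^2)$ arcs. □

## 4 The Convex Hull of All Solutions

To describe $X$ exactly as it is defined by (1)–(3), we add the superfluous stock back, one period at a time. No assumption on the costs is involved.

**Theorem 4** *A point $(x,s,r,\delta,y,\sigma)$ with $s_0=r_0=0$ lies in $\operatorname{conv}(X)$ if and only if $s_n=0$ and there is a point $(x,s^0,r^0,\delta^0,y,\sigma)$ in the projection of $Q$ such that, for all $t$,*
$$s_t-s^0_t=r_t-r^0_t\ge0,\qquad \delta_t\ge\delta^0_t,\qquad s_t\le M\sigma_t,\qquad s_t\le\bar S_t\sigma_t+\delta_t.\tag{13}$$

**Proof.** The conditions define a convex set. It contains $X$, as one sees by taking $s^0,r^0,\delta^0$ from (4).

Conversely, suppose that they hold. By Theorem 2, $(x,s^0,r^0,\delta^0,y,\sigma)$ is the mean of a random lean solution $(x',s',r',\delta',y',\sigma')$ with finitely many outcomes, each of positive probability. Fix $t$. As $\theta$ goes from $0$ to $M$, the mean of
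$$s''_t=\max(s'_t,\theta\sigma'_t)$$
moves continuously from $s^0_t$ to $M\sigma_t$. Choose $\theta$ so that this mean is $s_t$. Then $r''_t=r'_t+s''_t-s'_t$ has mean $r_t$. For $t=n$, the condition $s_n=0$ forces $s''_n=r''_n=0$.

The overload now required is $o_t=(s''_t-\bar S_t)^+$. It equals $\delta'_t$ if $\theta\le\bar S_t$, and $s''_t-\bar S_t\sigma'_t$ if $\theta>\bar S_t$. In both cases (13) gives $\mathbb E\,o_t\le\delta_t$. Put $\delta''_t=o_t+\delta_t-\mathbb E\,o_t$. Every outcome of $(x',s'',r'',\delta'',y',\sigma')$ then satisfies (1)–(3), and the mean is the given point. □
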